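# Nearest Neighbor Classification Based on Iterated Local Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper determines how much a query-dependent Mahalanobis metric can improve nearest neighbor classification when the decision boundary is smooth but the class probability need not be. Suppose that the class probability crosses $1/2$ monotonically, like the power $\theta\in[0,1]$ of the distance to a $C^2$ surface in $\mathbb R^d$. We prove that the discriminant adaptive nearest neighbor rule of Hastie and Tibshirani, iterated on the order of $\log n$ times, has excess risk $n^{-(1+\theta)/(2\theta+(d+1)/2)}$ up to logarithms. No local metric chosen independently of the voting sample has a better worst-case exponent. For a global metric, $(d+1)/2$ must be replaced by $d$. When $\theta<1/2$, the rate is minimax among all classifiers. The analysis also answers the question of Hastie and Tibshirani about fixed points of their iteration, which in general has none.

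## 1 Introduction

We study binary classification from $n$ independent copies of a pair $(X,Y)\in\mathbb R^d\times\{0,1\}$, where $d\ge2$ is fixed and $\eta(x)=\Pr[Y=1\mid X=x]$. The nearest neighbor rule labels a query by a majority vote in a small ball. Near the decision boundary a ball is a poor shape, because it reaches the other class before it contains many points. An ellipsoid that is long along the boundary and thin across it should do better.

The best known way to learn such ellipsoids is the discriminant adaptive nearest neighbor (DANN) rule of Hastie and Tibshirani [8], [9, Section 13.4]. It performs a linear discriminant analysis in the neighborhood of the query, reshapes the neighborhood accordingly, and may repeat the step. Its authors asked whether this iteration has a fixed point and whether it converges, and left the general question open. To our knowledge no rate of convergence has been proved for the rule, and the best rate available to local metrics at a smooth boundary has not been determined.

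We settle these questions for distributions in which $|\eta-\frac12|$ grows like the power $\theta$ of the distance to the boundary. The case $\theta=0$ includes deterministic labels and random label noise. The case $\theta=1$ includes a bi-Lipschitz function of a smooth score. For a $C^2$ boundary, the excess risks are as follows, up to logarithms.

| Rule | Worst-case excess risk | Theorem |
|---|---|---|
| Any global metric | at least $n^{-(1+\theta)/(2\theta+d)}$ | 3.5 |
| Any local metric | at least $n^{-(1+\theta)/(2\theta+(d+1)/2)}$ | 3.5 |
| Iterated DANN | at most $n^{-(1+\theta)/(2\theta+(d+1)/2)}$ | 3.4 |
| Any classifier, $\theta<1/2$ | at least $n^{-(1+\theta)/(2\theta+(d+1)/2)}$ | 3.7 |

In the first two rows, the metric may be chosen with full knowledge of the distribution, but independently of the sample that votes. Thus a local metric lowers the effective dimension from $d$ to $(d+1)/2$ and no further, and DANN achieves the whole reduction.

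After the main idea and earlier work, Section 2 defines the rule and Section 3 states the results. Section 4 treats tuning and cost, and Section 5 works out three examples. All proofs are in Appendix A.

### 1.1 Main Idea

Take a query at distance $t$ from a curved boundary. A reliable vote needs about $t^{-2\theta}$ points. A ball on the correct side holds about $nt^d$ points. A centered ellipsoid with one semi-axis of order $t$ and the others of order $\sqrt t$ also fits on the correct side, and it holds about $nt^{(d+1)/2}$ points. This accounts for the two exponents.

The difficulty is to show that DANN finds such an ellipsoid. Its axis ratio is a power of $n$, so its orientation must be known to polynomially small error. When $\theta=0$, however, each step uses only a polylogarithmic number of points. Moreover, all steps use the same labels, and losing a constant factor in each of $\log n$ steps would destroy the rate.

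We therefore measure each error in the geometry of the current neighborhood. At a flat boundary with normal $\nu$, the population update of the metric $M$ is, up to scale,
$$
\Phi_\rho(M)=M+(\rho^2-1)\frac{\nu\nu^T}{\nu^TM^{-1}\nu},\qquad \rho\ge1. \tag{1}
$$
For fixed $\rho$, this map is homogeneous and preserves the order of positive definite matrices. It does not expand Hilbert's projective distance, so the errors of successive steps only add. The matrix iteration then reduces to a scalar recursion for the width of the neighborhood. The width shrinks geometrically while the vote is in doubt, and it cannot shrink much further than necessary.

### 1.2 Related Work

Rates for a fixed metric are well understood. Under Hölder smoothness $\theta>0$ and margin exponent $1/\theta$, plug-in and nearest neighbor rules attain $n^{-(1+\theta)/(2\theta+d)}$ [1, 5]. The number of neighbors can also be chosen locally [2]. When $\eta$ and the density are twice differentiable, the first-order bias cancels in a ball and the Euclidean rule attains $n^{-4/(d+4)}$ [19]. We assume no differentiability of $\eta$.

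Local metrics go back to Short and Fukunaga [20], and were developed in [6, 7, 8]. Noh, Zhang and Lee [18] use fitted class densities to reduce the leading bias term. Hatko [10] proves consistency for certain families of distances, and Kpotufe et al. [13] analyze a global metric learned from gradients.

The closest earlier analyses concern regression. Hristache, Juditsky and Spokoiny [11] estimate a single global index by flattening their windows over logarithmically many steps. Kokot et al. [12] analyze a recursive local metric built from gradient outer products under a noisy manifold model. In image analysis, the shape $t\times\sqrt t$ underlies curvelets [4], and Maleki, Narayan and Baraniuk [16] show that oriented neighborhoods improve nonlocal means at edges. Our subject is the existing DANN update at a curved boundary, with no prescribed schedule of shapes.

The exponent we obtain is that of Mammen and Tsybakov [17, 22] for smooth decision boundaries. They attain it by minimizing empirical risk over classes of sets, under weaker assumptions on the noise than ours. Here it is attained by local means and covariances followed by a vote.

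## 2 Local Metrics and the DANN Iteration

### 2.1 Neighborhoods and votes

For a positive definite matrix $\Sigma$, write $\|z\|_\Sigma^2=z^T\Sigma z$. The *$k$-neighborhood* of $x$ is
$$
E=\{y:\|y-x\|_\Sigma\le h\},
$$
where $h$ is the $k$-th smallest of the numbers $\|X_i-x\|_\Sigma$. The *vote* is $1$ if at least half of the labels in $E$ are $1$, and is $0$ otherwise. The *axis ratio* of $E$ is its longest semi-axis divided by its shortest. Rescaling $\Sigma$ does not change $E$.

A *local metric rule* chooses $\Sigma(x)$ and $k(x)<n$ and returns this vote. Borrowing a term from random forests [23], we call the rule *honest* if these choices are independent of the sample that votes.

### 2.2 The metric update

Give the $i$-th observation a weight proportional to $\psi(\|X_i-x\|_\Sigma/h)$, where $\psi(r)=(1-r^3)_+^3$ is the tri-cube function. Under these weights, let $\hat S$ be the covariance matrix of $X$, $\hat v$ the covariance of $X$ and $Y$, and $\hat q$ the variance of $Y$. The between-class and within-class matrices are
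$$
B=\hat v\hat v^T/\hat q,\qquad W=\hat S-B,
$$
with $B=0$ if $\hat q=0$. The DANN update is
$$
\Sigma^+=W^{-1/2}\big(W^{-1/2}BW^{-1/2}+\varepsilon I\big)W^{-1/2}=W^{-1}BW^{-1}+\varepsilon W^{-1}. \tag{2}
$$
If (2) is undefined, the metric is left unchanged. We use the full matrix $W$, with no diagonal approximation.

### 2.3 Parameters of the iteration

At each query, start from $\Sigma_0=I$, apply (2) $T$ times, and vote in the $k$-neighborhood of $\Sigma_T$. Call the resulting classifier $\hat f$. Its parameters are $k$, $T$ and $\varepsilon$, and the customary value of the last is $\varepsilon=1$. One sample serves for all the updates and for the vote. The *honest version* takes the vote from a second sample of size $n$.

## 3 Analysis of Excess Risk

Let $\Omega$ and $Q$ be the closed balls of radii $2$ and $1$ about the origin, and let $\mu$ be the law of $X$. We assume regularity on $\Omega$ and count errors on $Q$, which excludes effects from the edge of the support. With $f^*=\mathbf 1\{\eta\ge\frac12\}$, the excess risk is
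$$
\mathcal E(f)=\int_Q|2\eta-1|\,\mathbf 1\{f\ne f^*\}\,d\mu .
$$

### 3.1 Assumptions on the distribution

Fix $\gamma\in(1,2]$, $\theta\in[0,1]$, $\beta>\gamma\theta$ and $\Lambda\ge1$. Constants $c,C$, and those implicit in $O(\cdot)$, depend only on these numbers and on $d$.

**Assumption 1.** *The law $\mu$ has a density $p$, which on $\Omega$ is $\Lambda$-Lipschitz and takes values in $[1/\Lambda,\Lambda]$. There are a function $\varphi:\Omega\to[-1,1]$ with $|\nabla\varphi|\le\Lambda$ and a number $H\le\Lambda$ such that*
$$
|\varphi(y)-\varphi(x)-\nabla\varphi(x)\cdot(y-x)|\le H|y-x|^\gamma,\qquad \operatorname{vol}\{x\in Q:|\varphi(x)|\le t\}\le\Lambda t
$$
*for all $x,y\in\Omega$ and $t>0$.*

**Assumption 2.** *On $\Omega$ we have $\eta(x)=F(\varphi(x),x)$, where $F:\mathbb R\times\Omega\to[0,1]$ is nondecreasing in its first argument and*

*(i) $\operatorname{sign}(s)\,(F(s,x)-\frac12)\ge|s|^\theta/\Lambda$ for $0<|s|\le1$;*

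*(ii) $|F(s,x)-F(s',x)|\le\Lambda|s|^{\theta-1}|s-s'|$ for $s\ne0$ and all $s'$;*

*(iii) $|F(s,x)-F(s,y)|\le\Lambda|x-y|^\beta$;*

*(iv) if $\theta>0$, then $1/\Lambda\le F\le1-1/\Lambda$.*

The decision boundary is $\{\varphi=0\}$. For $\theta=0$, the assumptions allow a jump between two Hölder functions of any positive exponent. For $\beta>1$, condition (iii) forces $\eta$ to be a function of $\varphi$ alone. Applying (ii) with $|s|\ge|s'|$ gives
$$
|F(s,x)-F(s',x)|\le2\Lambda|s-s'|^\theta. \tag{3}
$$
Taking $s'=-s$ shows that $|\eta-\frac12|\le C|\varphi|^\theta$ off the boundary.

### 3.2 The flat model

In the *flat model* at a query $x$, sample averages are replaced by Lebesgue integrals, all neighborhoods have the same volume, and
$$
\eta(y)=F(t+g\cdot(y-x))
$$
for a nondecreasing $F:\mathbb R\to[0,1]$. Write $g=|g|\nu$ with $\nu$ a unit vector, chosen arbitrarily if $g=0$.

Let $U\in\mathbb R^d$ have density proportional to $\psi(|u|)$, and put $\sigma^2=\mathbb EU_1^2$. For $\omega\ge0$ define
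$$
\pi=\mathbb EF(t+\omega U_1),\quad q=\pi(1-\pi),\quad v=\mathbb E[U_1F(t+\omega U_1)],\quad b=\frac{v^2}{\sigma^2q},
$$
with $b=0$ if $q=0$, and
$$
\rho(\omega)^2=\frac1{1-b}+\frac{b}{\varepsilon(1-b)^2}. \tag{4}
$$
Hilbert's projective distance between positive definite matrices is
$$
\operatorname{dist}(M,M')=\log\inf\{a_2/a_1:\ a_1>0,\ a_1M'\preceq M\preceq a_2M'\}.
$$
It satisfies the triangle inequality and ignores positive scalar factors. Put $N_R=I+(R^2-1)\nu\nu^T$.

**Proposition 3.1.** *In the flat model:*

*(1) We have $0\le v\le2q$ and $b\le b_0$, where $b_0<1$ depends only on $d$.*

*(2) If the neighborhood is $\{\|y-x\|_M\le1\}$, with half-width $w=(\nu^TM^{-1}\nu)^{1/2}$ in the direction $\nu$, then the updated metric is a positive multiple of $\Phi_{\rho(|g|w)}(M)$.*

*(3) For every $\rho\ge1$, we have $\Phi_\rho(N_R)=N_{\rho R}$ and $\operatorname{dist}(\Phi_\rho(M),\Phi_\rho(M'))\le\operatorname{dist}(M,M')$.*

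This already decides the question about fixed points.

**Proposition 3.2.** *Consider the flat model with $|g|=1$, started from a ball.*

*(1) Suppose that $F$ is constant on each open half-line and has a positive jump at $0$. If $t\ne0$, the neighborhoods converge to a fixed ellipsoid whose interior does not meet the decision boundary.*

*(2) If $F$ is such a step and $t=0$, or if $F$ is strictly increasing, then the update has no fixed point and the axis ratio tends to infinity.*

So the iteration fails to converge even for a logistic model. The results below show that this tendency to flatten is the source of the improved rate.

### 3.3 Non-asymptotic bound and rate of convergence

For a target resolution $\tau\in(0,1]$, define
$$
\ell=\Big(\frac kn\Big)^{1/d}+\Big(\frac{Tk}{n\tau}\Big)^{1/(d-1)},\qquad
\zeta=\sqrt{\frac{\log n}{k}}+\ell^\beta+\ell^{1+\theta}+H\tau^{\theta-1}\ell^\gamma,\qquad
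\Delta=\ell+\frac{\zeta}{\tau^\theta}.
$$
Up to constants, $\ell$ will bound the length of every neighborhood and $\Delta$ the error of one step.

**Theorem 3.3.** *There is a constant $c_0>0$ with the following property. Suppose that Assumptions 1 and 2 hold, $n\ge2$, $\varepsilon=\tau^{2\theta}$ and $(T+1)\Delta\le c_0$. Then, with probability at least $1-1/n$, we have $\hat f(x)=f^*(x)$ at every $x\in Q$ with*
$$
|\varphi(x)|\ge\tau+Ce^{-cT}(k/n)^{1/d}.
$$
*On this event,*
$$
\mathcal E(\hat f)\le C\big(\tau+e^{-cT}(k/n)^{1/d}\big)^{1+\theta}.
$$
*The same conclusions hold for the honest version with probability at least $1-2/n$.*

To state the resulting rate, put
$$
d_\gamma=1+\frac{d-1}{\gamma},\qquad \tau_n=\Big(\frac{\log^{3d+5}n}{n}\Big)^{1/(2\theta+d_\gamma)} .
$$

**Theorem 3.4.** *Under Assumptions 1 and 2, take $\varepsilon=\tau_n^{2\theta}$, $k=\lceil\varepsilon^{-1}\log^6n\rceil$ and $C\log n\le T\le\log^2n$, with $C$ large enough. For all $n$ above a constant, DANN and its honest version satisfy*
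$$
\mathbb E\,\mathcal E(\hat f)\le C\Big(\frac{\log^{3d+5}n}{n}\Big)^{\frac{1+\theta}{2\theta+d_\gamma}} .
$$

For $\gamma=2$ we have $d_\gamma=(d+1)/2$. For $\theta=0$ the theorem uses the customary value $\varepsilon=1$, and neither $\varepsilon$ nor $k$ depends on $\gamma$.

### 3.4 Comparison of metrics

One distribution for each $\theta$ limits all choices of metric. Let $X$ be uniform on $\Omega$, and let $\eta=F\circ\varphi$ with
$$
\varphi(x)=\frac1{16}-\frac{|x|^2}4,\qquad
F(s)=\begin{cases}\frac12+\frac1{16}\min(s,1)^\theta,&s>0,\\[2pt] \frac12-\frac14\min(|s|,1)^\theta,&s<0,\end{cases} \tag{5}
$$
and $F(0)=\frac12$. The boundary is a sphere. Both assumptions hold for every $\gamma$ and $\beta$ once $\Lambda$ is large enough in terms of $d$.

**Theorem 3.5.** *Consider the distribution (5).*

*(1) Every honest local metric rule has expected excess risk at least $c\,n^{-(1+\theta)/(2\theta+(d+1)/2)}$.*

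*(2) If its metric does not depend on the query, the bound improves to $c\,n^{-(1+\theta)/(2\theta+d)}$. If all its axis ratios are at most $R$, the risk is at least $c\,(nR^{d-1})^{-(1+\theta)/(2\theta+d)}$.*

*(3) Let $\theta=0$. With probability at least $1-1/n$, the following holds simultaneously for all queries $x$, all metrics and all $C\log n\le k\le n$. If the $k$-neighborhood has axis ratio at most $R$ and*
$$
0<\varphi(x)\le c\max\Big\{\Big(\frac kn\Big)^{2/(d+1)},\ \Big(\frac{k}{nR^{d-1}}\Big)^{1/d}\Big\},
$$
*then the vote differs from $f^*(x)$.*

Part (3) applies even to metrics chosen after seeing the voting labels. It also shows that iteration is necessary.

**Corollary 3.6.** *Consider (5) with $\theta=0$ and $\gamma=2$. Let $\varepsilon=1$, $k=\lceil\log^6n\rceil$ and $T\le\log^2n$. For large $n$, with probability at least $1-1/n$,*
$$
c\,e^{-CT}(k/n)^{1/d}-C\tau_n\ \le\ \mathcal E(\hat f)\ \le\ Ce^{-cT}(k/n)^{1/d}+C\tau_n .
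$$

Thus $o(\log n)$ iterations leave the exponent at $1/d$, and a large enough multiple of $\log n$ iterations raises it to $2/(d+1)$.

**Theorem 3.7.** *Let $\theta<1/2$, and let $\Lambda$ be large enough in terms of $d$. Every classifier trained on $n$ observations has expected excess risk at least $c\,n^{-(1+\theta)/(2\theta+d_\gamma)}$ for some distribution satisfying Assumptions 1 and 2.*

This is the lower bound of [17, 22]. We include a proof because our class of distributions is smaller than theirs.

## 4 Practical Considerations

### 4.1 Validation and choice of $\varepsilon$

The exponents $\theta$ and $\gamma$ need not be known. Set $T=\lfloor\log^2n\rfloor$. Run DANN for each $\varepsilon\in\{1,\frac12,\frac14,\dots\}$ such that $k=\lceil\varepsilon^{-1}\log^6n\rceil$ is less than $n$. Keep the classifier with the fewest errors in $Q$ on an independent sample of size $n$.

**Proposition 4.1.** *The selected classifier satisfies the bound of Theorem 3.4 for every admissible $(\gamma,\theta,\beta,\Lambda)$.*

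### 4.2 Computational complexity

One update computes $n$ distances, selects the $k$-th smallest, and inverts a $d\times d$ matrix. For given parameters, a query therefore costs $O((T+1)(nd^2+d^3))$ arithmetic operations, with an absolute constant. No search over orientations or candidate boundaries is needed.

## 5 Applications

**Example 1: Deterministic labels and label noise.** Let the label be the indicator of a region with $C^2$ boundary, flipped with a probability that is Hölder in $x$ and bounded away from $1/2$ from below, so that it is at most some $\eta_0<1/2$. The flip probability may be zero. With $\varepsilon=1$, DANN attains $n^{-2/(d+1)}$ up to logarithms. In the plane this is $n^{-2/3}$, whereas an honest rule with a global metric cannot beat $n^{-1/2}$ in the worst case.

**Example 2: A flat boundary.** In Example 1, suppose that the region is a half-space and $\beta\le1$. Then $H=0$. Keep the same $k$, $T$ and $\varepsilon$, and take $\tau=(\log n)^{8+3(d-1)/\beta}/n$ in Theorem 3.3. We get $\ell=O(\log^{-3/\beta}n)$ and $(T+1)\Delta\to0$. The same rule therefore attains the parametric rate $1/n$ up to logarithms, without being told that the boundary is flat.

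**Example 3: An unknown link.** Let $\eta=F\circ\varphi$, where $\varphi$ satisfies Assumption 1 with $\gamma=2$. Let $F$ be increasing and bi-Lipschitz on $[-1,1]$, with values in $(0,1)$ and $F(0)=\frac12$. Then $\theta=1$, and DANN attains $n^{-4/(d+5)}$ up to logarithms. By Theorem 3.5, a single kink in $F$ can hold every honest rule with a global metric to $n^{-2/(d+2)}$.

## 6 Discussion and Remarks

At a smooth boundary, the gain available from local Mahalanobis metrics is a change of effective dimension from $d$ to $(d+1)/2$, and the DANN iteration realizes it. Three limits of the result should be noted.

**Irregular noise.** Assumption 2 is stronger than a margin condition. It ensures that the local discriminant direction is close to the normal of the boundary. We make no claim under adversarial bounded noise.

**The range $\theta\ge1/2$.** Here, for $\gamma=2$, we prove optimality among honest local metric rules, but not among all classifiers. Other methods may be able to locate the boundary from the shape of $\eta$ farther away from it.

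**Constants and logarithms.** The dimension is fixed, and the logarithmic factors have not been optimized. The theorems identify exponents and do not predict the benefit of iteration in small samples.

## A Proofs in Sections 3 and 4

Let $\mathbb B$ be the closed unit ball and let $V$ be uniform on $\mathbb B$. Both $U_1$ and $V_1$ have symmetric bounded densities that are positive on $(-1,1)$.

If a random vector in $\mathbb B$ has covariance $\mathbf v$ with a binary label of variance $q$, then $\mathbf v$ is $q$ times the difference of the class means. Hence $|\mathbf v|\le2q$. We will use that
$$
(\mathbf v,q)\mapsto\mathbf v\mathbf v^T/q\quad\text{is Lipschitz on the convex cone }\{|\mathbf v|\le2q\}. \tag{6}
$$
Indeed, the map is continuous at the apex and has bounded derivatives elsewhere on the cone.

### A.1 Proofs of Propositions 3.1, 3.2

*Proof of Proposition 3.1.* By symmetry,
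$$
v=\tfrac12\,\mathbb E\Big[|U_1|\big(F(t+\omega|U_1|)-F(t-\omega|U_1|)\big)\Big]\ge0. \tag{7}
$$
Let $Y$ have conditional mean $F(t+\omega U_1)$. Then $v\le2q$ as noted above, and
$$
\sigma^2(1-b)=\mathbb E\big(U_1-\mathbb E[U_1\mid Y]\big)^2 .
$$
The conditional mean takes at most two values and $U_1$ has a bounded density, so the right side is at least a positive constant. This proves (1).

For (2), use the coordinates $u=M^{1/2}(y-x)$. If (2) gives $\Sigma_u^+$ in these coordinates, it gives $M^{1/2}\Sigma_u^+M^{1/2}$ in the original ones. The vector $e=M^{-1/2}\nu/w$ has unit length, and $\eta=F(t+\omega\,e\cdot u)$ with $\omega=|g|w$. By rotation invariance, the two covariance matrices are $B_0=\sigma^2b\,ee^T$ and $W_0=\sigma^2(I-b\,ee^T)$. Thus
$$
\Gamma:=W_0^{-1}B_0W_0^{-1}+\varepsilon W_0^{-1}=\frac{\varepsilon}{\sigma^2}\big(I+(\rho(\omega)^2-1)ee^T\big). \tag{8}
$$
Since $M^{1/2}e=\nu/w$, the matrix $M^{1/2}\Gamma M^{1/2}$ is a positive multiple of $\Phi_{\rho(\omega)}(M)$.

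The identity in (3) follows from $\nu^TN_R^{-1}\nu=R^{-2}$. The inequality is an instance of a standard fact about homogeneous order-preserving maps [14]. Suppose $a_1M'\preceq M\preceq a_2M'$. Inversion reverses the order, so
$$
\frac{a_1}{\nu^TM'^{-1}\nu}\le\frac1{\nu^TM^{-1}\nu}\le\frac{a_2}{\nu^TM'^{-1}\nu}.
$$
As $\rho\ge1$, this gives $a_1\Phi_\rho(M')\preceq\Phi_\rho(M)\preceq a_2\Phi_\rho(M')$. ∎

*Proof of Proposition 3.2.* By Proposition 3.1, every iterate is a multiple of some $N_R$. The volume is fixed, so the half-widths satisfy
$$
w_{j+1}=w_j\,\rho(w_j)^{-(d-1)/d}.
$$
They decrease to a limit $w_\infty$. The function $\rho$ is bounded, and it is continuous on $(0,\infty)$ by dominated convergence and (6). Hence either $w_\infty=0$ or $\rho(w_\infty)=1$. By (7), $\rho(w)=1$ exactly when $F$ is constant on $(t-w,t+w)$.

In case (1) this means $w\le|t|$. Therefore $w_j\ge\min(w_0,|t|/\sup\rho)$ for all $j$, and $0<w_\infty\le|t|$.

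In case (2) we have $\rho(w)>1$ for every $w>0$, so $w_\infty=0$. For $\rho>1$ and $d\ge2$, the matrix $\Phi_\rho(M)$ is never a multiple of $M$. So there is no fixed point. ∎

### A.2 Proofs of Theorems 3.3, 3.4

Write $\xi=\sqrt{\log n/k}$. Let $P$ be the law of $(X,Y)$ and $P_n$ the empirical law. The next lemma is uniform over ellipsoids, which removes the dependence between steps.

**Lemma A.1.** *There is an event $\mathcal G$ of probability at least $1-1/n$ on which the following holds for every query $x$, every metric and every $C\log n\le k\le n$. Write the $k$-neighborhood as $E=x+A\mathbb B$, and put $u=A^{-1}(X-x)$. Then*
$$
\mu(E)=\frac kn(1+O(\xi)),\qquad |P_nf-Pf|\le C\xi\,\frac kn
$$
*for all $f=\chi(|u|)\,u^\alpha Y^i$, where $|\alpha|\le2$, $i\in\{0,1\}$, and $\chi$ is $\psi$ or $\mathbf 1_{[0,1]}$.*

*Proof.* Consider all open and closed ellipsoids, together with the sets $\{f>s\}$ and $\{f<-s\}$ for all $x$, $A$ and $s>0$. They form finitely many semialgebraic families, and so have VC dimension bounded in terms of $d$ [21]. The relative deviation inequalities of Vapnik and Chervonenkis [3, Theorem 5.1] then give the following. With probability at least $1-1/n$, every set $D$ in these families satisfies
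$$
|P_nD-PD|\le C\sqrt{\min(P_nD,PD)\,\frac{\log n}n}+C\,\frac{\log n}{n}.
$$
The interior of $E$ contains at most $k$ observations, $E$ contains at least $k$, and the two sets have the same $\mu$-measure. This gives the first claim.

Every set in the families that is contained in $E\times\{0,1\}$ now has deviation at most $C\xi k/n$. The second claim follows from $f=\int_0^1(\mathbf 1\{f>s\}-\mathbf 1\{f<-s\})\,ds$. ∎

For the rest of the proof of Theorem 3.3 we work on $\mathcal G$ and fix $x\in Q$ with $|\varphi(x)|\ge\tau$. Exchanging the labels does not change (2), so we may assume that $t=\varphi(x)\ge\tau$. We use the flat model with this $t$, with $g=\nabla\varphi(x)$ and with $F=F(\cdot,x)$. Note that $t^{\theta-1}\le\tau^{\theta-1}$.

**Lemma A.2.** *There are constants $\kappa\in(0,1)$ and $\rho_*>1$ such that:*

*(1) $\rho(\omega)\le1+C\omega/\tau$ for all $\omega\ge0$.*

*(2) If $\omega\le(1+\kappa)t$, then $\mathbb EF(t+\omega V_1)\ge\frac12+t^\theta/(4\Lambda)$.*

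*(3) If $\omega\ge(1+\kappa/2)t$, then $\rho(\omega)\ge\rho_*$.*

*(4) If $0\le a\le t/4$ and $Z$ is $U$ or $V$, then $\mathbb E[F(t+\omega Z_1+a)-F(t+\omega Z_1-a)]\le C\tau^{\theta-1}a$.*

*Proof.* Since $b\le b_0$ and $\varepsilon\le1$, formula (4) gives $b/\varepsilon\le\rho^2-1\le Cb/\varepsilon$.

(1) Assumption 2(ii) gives $v=\mathbb E[U_1(F(t+\omega U_1)-F(t))]\le\Lambda\tau^{\theta-1}\omega$. If $\theta>0$, then $q\ge c$ by Assumption 2(iv), so $\rho^2-1\le Cv^2/\varepsilon\le C\omega^2/\tau^2$. If $\theta=0$, then $\varepsilon=1$ and $b\le2v/\sigma^2$, so $\rho^2-1\le C\omega/\tau$. Either bound implies the claim.

(2) When $V_1\ge0$, we have $F(t+\omega V_1)-\frac12\ge t^\theta/\Lambda$. This difference can be negative only when $V_1\le-1/(1+\kappa)$, an event of probability at most $C\kappa$. There it is at least $-\Lambda t^{\theta-1}\omega\ge-2\Lambda t^\theta$. Choose $\kappa$ small enough.

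(3) When $|U_1|>1/(1+\kappa/2)$, the difference in (7) is at least $F(t)-\frac12\ge t^\theta/\Lambda$. Thus $v\ge ct^\theta$. Since $q\le1/4$, we get $b/\varepsilon\ge c(t/\tau)^{2\theta}\ge c$.

(4) If $\omega\le t/4$, both arguments are at least $t/2$, and Assumption 2(ii) applies directly. Otherwise $a\le\omega$. The density of $Z_1$ is bounded and $F$ is monotone, so the expectation is at most
$$
\frac C\omega\int_{t-\omega}^{t+\omega}\big(F(s+a)-F(s-a)\big)\,ds\le\frac{2Ca}\omega\big(F(t+\omega+a)-F(t-\omega-a)\big)\le C'a\,t^{\theta-1}.
$$
The last step uses Assumption 2(ii) twice with $s=t$. ∎

**Lemma A.3** (One step). *For every $C_2$ there is $C_3$ such that the following holds when $\Delta$ is small enough in terms of $C_2$. Let $E=\{\|y-x\|_M\le1\}$ be a $k$-neighborhood that lies within distance $C_2\ell$ of $x$, and let $\omega=(g^TM^{-1}g)^{1/2}$. Then the update (2) is defined, and*
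$$
\operatorname{dist}\big(\Sigma^+,\Phi_{\rho(\omega)}(M)\big)\le C_3\Delta .
$$
*The fraction of labels equal to $1$ in $E$ differs from $\mathbb EF(t+\omega V_1)$ by at most $C_3\zeta$.*

*Proof.* Constants in this proof may depend on $C_2$. Use the coordinates $u$ and the unit vector $e$ from the proof of Proposition 3.1. Put
$$
f(u)=\eta(x+M^{-1/2}u),\qquad f_0(u)=F(t+\omega\,e\cdot u).
$$
On $E$, the function $\varphi$ differs from its linearization by at most $a=H(C_2\ell)^\gamma$. Since $H\ell^\gamma\le\Delta\tau$, we have $a\le t/4$. Monotonicity, Assumption 2(iii) and Lemma A.2(4) give, for $Z=U$ or $V$,
$$
\mathbb E|f(Z)-f_0(Z)|\le C\big(\ell^\beta+H\tau^{\theta-1}\ell^\gamma\big)\le C\zeta. \tag{9}
$$
Also $\omega\le C\ell$, so (3) gives
$$
\sup_{\mathbb B}|f_0-F(t)|\le C\ell^\theta,\qquad v\le C\ell^\theta. \tag{10}
$$

We pass from the sample to the flat model in three steps.

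- The total population weight of $E$ is at least $ck/n$. By Lemma A.1, replacing the normalized sample moments by population moments costs $O(\xi)$.
- The weighted population law of $u$ has density $1+O(\ell)$ with respect to the law of $U$. By (9), replacing $f$ by $f_0$ costs $O(\zeta)$.
- Removing the factor $1+O(\ell)$ changes the covariance of $u$ by $O(\ell)$. It changes the mean of $f_0$, and the covariance of $u$ and $f_0$, by only $O(\ell^{1+\theta})$. To see this, subtract the constant $F(t)$ and use (10).

The same steps with uniform weights prove the claim about the fraction of labels. With tri-cube weights they give
$$
\|\hat S-\sigma^2I\|\le C(\zeta+\ell),\qquad|\hat v-ve|+|\hat q-q|\le C\zeta .
$$
By (6), $\|B-B_0\|\le C\zeta$. Since $W_0\succeq\sigma^2(1-b_0)I$ and $\zeta+\ell\le\Delta$, the matrix $W$ is invertible and $\|W^{-1}-W_0^{-1}\|\le C(\zeta+\ell)$.

It remains to show that the sample update $\Sigma_u^+$ and the matrix $\Gamma$ of (8) satisfy
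$$
(1-C\Delta)\Gamma\preceq\Sigma_u^+\preceq(1+C\Delta)\Gamma. \tag{11}
$$
If $\theta=0$, then $\varepsilon=1$. In this case $\|\Sigma_u^+-\Gamma\|\le C\Delta$ and $\Gamma\succeq I$, which gives (11).

If $\theta>0$, then $q$ and $\hat q$ are at least $c$. Put $z=W^{-1}\hat v/\sqrt{\hat q}$ and $z_0=W_0^{-1}ve/\sqrt q$, so that
$$
\Sigma_u^+=zz^T+\varepsilon W^{-1},\qquad\Gamma=z_0z_0^T+\varepsilon W_0^{-1}.
$$
Using (10), we have $|z-z_0|\le C\zeta+Cv(\zeta+\ell)\le C\zeta\le C\Delta\sqrt\varepsilon$. Hence, for every vector $y$,
$$
\big|(z\cdot y)^2-(z_0\cdot y)^2\big|\le C\Delta\sqrt\varepsilon\,|y|\,|z_0\cdot y|+C\Delta^2\varepsilon|y|^2\le C\Delta\big((z_0\cdot y)^2+\varepsilon|y|^2\big).
$$
Together with the bound on $W^{-1}-W_0^{-1}$, this proves (11). Conjugating (11) by $M^{1/2}$ finishes the proof. ∎

*Proof of Theorem 3.3.* Choose a constant $\delta\in(0,1)$ with $e^{2\delta}(1+\kappa/2)\le1+\kappa$. Define $r$ by $p(x)\operatorname{vol}(r\mathbb B)=k/n$, so that $r$ is comparable to $(k/n)^{1/d}$.

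Let $E_j=\{\|y-x\|_{M_j}\le1\}$ be the neighborhood after $j$ updates, and let $w_j$ be its half-width in the direction $\nu$. Put
$$
\rho_j=\rho(|g|w_j),\qquad R_0=1,\qquad R_{j+1}=\rho_jR_j .
$$
Let $\bar E_j$ be the ellipsoid centered at $x$ with metric $N_{R_j}$ and the volume of $r\mathbb B$. Its semi-axis along $\nu$ is $\bar w_j=rR_j^{-(d-1)/d}$, which is nonincreasing in $j$. Its other semi-axes equal $(r^d/\bar w_j)^{1/(d-1)}\ge\bar w_j$.

We show by induction that, for $0\le j\le T$,
$$
\operatorname{dist}(M_j,N_{R_j})\le C_3j\Delta,\qquad\frac1{\bar w_j}\le\frac1r+\frac{C_1j}\tau. \tag{12}
$$
The constants are chosen in the order $C_1,C_2,C_3,c_0$. First, $C_1$ is $3\Lambda$ times the constant in Lemma A.2(1). Next, $C_2$ is chosen so that the second inequality in (12) places $e^\delta\bar E_j$ within distance $C_2\ell$ of $x$. This is possible by the definition of $\ell$; all dilations are about $x$. Then $C_3$ comes from Lemma A.3, and $c_0$ is taken small enough.

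The case $j=0$ is clear. Assume (12) at $j$. We first claim that
$$
e^{-\delta}\bar E_j\subset E_j\subset e^{\delta}\bar E_j. \tag{13}
$$
Let $\tilde E$ be the dilate of $E_j$ with the same volume as $\bar E_j$. The matrices defining $\tilde E$ and $\bar E_j$ have equal determinants and projective distance at most $C_3c_0\le\delta$. Their relative eigenvalues therefore lie in $[e^{-\delta},e^\delta]$, and
$$
e^{-\delta/2}\bar E_j\subset\tilde E\subset e^{\delta/2}\bar E_j .
$$
The ellipsoids $e^{\pm\delta/2}\tilde E$ lie within distance $C_2\ell$ of $x$, and hence in $\Omega$. Their probabilities are $e^{\pm d\delta/2}(1+O(\ell))k/n$. By Lemma A.1, $\mu(E_j)=(1+O(\xi))k/n$. For small $c_0$, the ellipsoid $E_j$ must lie between these two dilates, which proves (13).

Now let $j<T$. By (13), Lemma A.3 applies to $E_j$. With Proposition 3.1(3), it gives
$$
\operatorname{dist}(M_{j+1},N_{R_{j+1}})\le\operatorname{dist}\big(M_{j+1},\Phi_{\rho_j}(M_j)\big)+\operatorname{dist}\big(\Phi_{\rho_j}(M_j),\Phi_{\rho_j}(N_{R_j})\big)\le C_3(j+1)\Delta .
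$$
Also $|g|w_j\le3\Lambda\bar w_j$ by (13), so Lemma A.2(1) gives
$$
\frac1{\bar w_{j+1}}\le\frac{\rho_j}{\bar w_j}\le\frac1{\bar w_j}+\frac{C_1}\tau .
$$
This completes the induction, and (13) holds for all $j\le T$.

Suppose that $|g|\bar w_T\ge e^\delta(1+\kappa/2)t$. By monotonicity of $\bar w_j$ and (13), we then have $|g|w_j\ge(1+\kappa/2)t$ for all $j\le T$. Lemma A.2(3) gives $\bar w_T\le r\rho_*^{-T(d-1)/d}$, and hence $t\le\Lambda re^{-cT}$. This is excluded for the queries in the theorem. For those queries, therefore,
$$
|g|w_T\le e^{2\delta}(1+\kappa/2)t\le(1+\kappa)t .
$$
By Lemmas A.2(2) and A.3, the fraction of labels equal to $1$ in $E_T$ is at least
$$
\frac12+\frac{\tau^\theta}{4\Lambda}-C_3c_0\tau^\theta>\frac12 .
$$
So $\hat f(x)=f^*(x)$. The risk bound follows from $|\eta-\frac12|\le C|\varphi|^\theta$ and the volume bound in Assumption 1.

For the honest version, impose $\mathcal G$ on the second sample as well. The proof of (13) and the estimate of the vote apply unchanged to its $k$-neighborhood in the metric $\Sigma_T$. ∎

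*Proof of Theorem 3.4.* We check the hypothesis of Theorem 3.3 for any $\tau\in[\tau_n,C\tau_n]$, with $\varepsilon=\tau^{2\theta}$ and $k=\lceil\varepsilon^{-1}\log^6n\rceil$. We have
$$
k/n\le2\tau^{d_\gamma}\log^{1-3d}n .
$$
Since $d_\gamma/d>1/\gamma$ and $T\le\log^2n$, it follows that $\ell\le C\tau^{1/\gamma}\log^{-3}n$.

Now $\xi/\tau^\theta\le\log^{-5/2}n$. The terms $\ell$ and $\ell^\beta/\tau^\theta$ are polynomially small in $n$, because $\beta>\gamma\theta$. The terms $\ell^\gamma/\tau$ and $\ell^{1+\theta}/\tau^\theta$ are $O(\log^{-3}n)$, the second because $(1+\theta)/\gamma\ge\theta$. Thus $(T+1)\Delta=O(\log^{-1/2}n)$.

The lower bound on $T$ gives $e^{-cT}\le1/n$. The exceptional event adds at most $2/n$ to the expected risk, which is of smaller order than the stated bound. ∎

### A.3 Proofs of Theorem 3.5 and Corollary 3.6

*Proof of Theorem 3.5.* Fix $x$ with $t=\varphi(x)$ positive and below a small constant, so that $1/4\le|x|<1/2$. Let $\nu=x/|x|$ and $G=\eta-\frac12$. We pair each point with its reflection through $x$, as in the construction of Macbeath regions [15]. For every $z$,
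$$
\varphi(x+z)+\varphi(x-z)=2t-\tfrac12|z|^2,\qquad\varphi(x+z)-\varphi(x-z)=-x\cdot z .
$$
Let $D$ be the set of points $x+z$ for which both $|\varphi(x+z)|$ and $|\varphi(x-z)|$ are at most $4t$. On $D$ we have $|z|^2\le20t$, $|\nu\cdot z|\le32t$ and $G\le t^\theta/4$. In particular, $\mu(D)\le Ct^{(d+1)/2}$.

Suppose $|z|\le3/2$ and $x+z\notin D$. Both points $x\pm z$ lie in $\Omega$. Let $s\ge s'$ be the values of $\varphi$ at these points. We have $s+s'\le2t$, and either $s>4t$ or $s'<-4t$. It follows that $s'<-2t$ and $s\le2|s'|$. Hence
$$
G(x+z)+G(x-z)\le\tfrac1{16}(2|s'|)^\theta-\tfrac14|s'|^\theta\le-t^\theta/8 .
$$
If $|z|>3/2$ and $x+z\in\Omega$, then $|x+z|>1$ and $G(x+z)\le-t^\theta/4$. Consequently, every ellipsoid $E$ centered at $x$ satisfies
$$
\int_EG\,d\mu\le\frac{t^\theta}4\mu(E\cap D)-\frac{t^\theta}{16}\mu(E\setminus D).
$$
Call $E$ *favorable* if $\mu(E\cap D)>\mu(E)/10$. We have shown that
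$$
\mathbb E[G(X)\mid X\in E]\le\begin{cases}t^\theta/4&\text{for every }E,\\-t^\theta/32&\text{if }E\text{ is not favorable.}\end{cases} \tag{14}
$$

Next we bound the size of a favorable $E$. Clearly $\mu(E)\le10\mu(D)$. Let $E'=E\cap(x+\frac32\mathbb B)$, a symmetric convex subset of $\Omega$. Let $w'$ be its half-width along $\nu$, and let $a$ be the area of its central section normal to $\nu$. By Brunn's theorem this section is the largest, so $\operatorname{vol}(E\cap D)\le64ta$. Comparison with a double cone gives $\operatorname{vol}(E')\ge2w'a/d$. Therefore $w'\le Ct$.

Since $t$ is small, the shortest semi-axis of $E$ is at most $Ct$. If a longest axis has unit direction $e$ with $|e\cdot\nu|\ge1/2$, then the longest semi-axis is at most $Ct$ as well. Thus a favorable ellipsoid has $\mu(E)\le m$, where we may take
$$
m=\begin{cases}Ct^{(d+1)/2}&\text{always},\\ CR^{d-1}t^d&\text{if the axis ratio is at most }R,\\ Ct^d&\text{if }|e\cdot\nu|\ge1/2 .\end{cases} \tag{15}
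$$

For (1) and (2), condition on the choices of metric and of $k$. Let $E$ be the $(k+1)$-neighborhood of $x$. Given $E$, the $k$ voting labels are, up to order, independent with mean $\frac12+\mathbb E[G(X)\mid X\in E]$. With $k$ fair labels, the vote is $0$ with probability at least $1/4$. Suppose that $nmt^{2\theta}$ is below a small constant, and consider two cases.

- If $k>2nm$, then $\Pr[\mu(E)\le m]=\Pr[\operatorname{Bin}(n,m)\ge k+1]\le1/2$. When $\mu(E)>m$, the labels have mean below $1/2$ by (14). So the vote is $0$ with probability at least $1/8$.
- If $k\le2nm$, then $t^\theta\sqrt k$ is small. By Pinsker's inequality, $k$ labels of mean $\frac12+t^\theta/4$ are within total variation distance $1/8$ of fair labels. By (14) and monotonicity in the mean, the vote is again $0$ with probability at least $1/8$.

The Bayes label is $1$. Integrating over $0<\varphi(x)\le t_*$ gives expected excess risk at least $ct_*^{1+\theta}$. The three lines of (15) allow, respectively,
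$$
t_*=c\,n^{-1/(2\theta+(d+1)/2)},\qquad t_*=c\,(nR^{d-1})^{-1/(2\theta+d)},\qquad t_*=c\,n^{-1/(2\theta+d)} .
$$
For a global metric the direction $e$ is fixed, and the third line applies to a constant fraction of the directions $\nu$. This proves (1) and (2).

For (3), work on the event $\mathcal G$ of Lemma A.1. If $k\ge C\log n$, every $k$-neighborhood has $\mu(E)\ge k/(2n)$, and its fraction of labels equal to $1$ is within $1/64$ of the population value. Under the stated condition on $t$, (15) shows that $E$ is not favorable. By (14) with $\theta=0$, the vote is $0$. ∎

*Proof of Corollary 3.6.* Work on $\mathcal G$. The proof of Theorem 3.4 verifies the hypothesis of Theorem 3.3 with $\tau=\tau_n$, which gives the upper bound.

Since $\varepsilon=1$ and $b\le b_0$, every $\rho_j$ is bounded by a constant. By (13), the final axis ratio is at most $C^{T+1}$ at every query with $\varphi(x)\ge\tau_n$. Theorem 3.5(3) then shows that all queries with $\tau_n\le\varphi(x)\le ce^{-CT}(k/n)^{1/d}$ are misclassified. Integrating over this shell gives the lower bound. ∎

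### A.4 Proofs of Theorem 3.7 and Proposition 4.1

*Proof of Theorem 3.7.* We use Assouad's method, as in [17]. Let $X$ be uniform on $\Omega$ and $F(s)=\frac12+\frac14\operatorname{sign}(s)\min(|s|,1)^\theta$. Fix a smooth function $\chi:\mathbb R^{d-1}\to[0,1]$ that is supported in the unit ball and equals $1$ on the ball of radius $1/2$.

For small $h$, take $J\ge ch^{-(d-1)}$ disjoint balls of radius $h$, with centers $c_i$, inside $\{x'\in\mathbb R^{d-1}:|x'|\le1/2\}$. For $\mathbf s\in\{0,1\}^J$ put
$$
\varphi_{\mathbf s}(x',x_d)=\frac14\Big(x_d-h^\gamma\sum_is_i\,\chi\big((x'-c_i)/h\big)\Big),\qquad\eta_{\mathbf s}=F\circ\varphi_{\mathbf s}.
$$
These distributions satisfy both assumptions when $\Lambda$ is large enough.

Since $\theta<1/2$, for $0<a\le1$ we have
$$
\int_{\mathbb R}(F(s)-F(s-a))^2ds\le Ca^{1+2\theta}+Ca^2\int_{2a}^\infty s^{2\theta-2}ds\le Ca^{1+2\theta}.
$$
All class probabilities lie in $[\frac14,\frac34]$. So if two indices differ in one coordinate, the Kullback–Leibler divergence between their $n$-sample laws is at most $Cnh^{d-1+\gamma(1+2\theta)}$. Choose $h^\gamma=c\,n^{-1/(2\theta+d_\gamma)}$, so that these laws are within total variation distance $1/2$.

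On the cylinder $\{|x'-c_i|\le h/2,\ h^\gamma/3\le x_d\le2h^\gamma/3\}$, the Bayes label is $1-s_i$ and $|2\eta_{\mathbf s}-1|\ge ch^{\gamma\theta}$. Averaged over $\mathbf s$, any classifier errs at each point of this cylinder with probability at least $1/4$. Summing over $i$, the average excess risk is at least $cJh^{d-1+\gamma+\gamma\theta}\ge ch^{\gamma(1+\theta)}$. ∎

*Proof of Proposition 4.1.* The grid contains a value $\varepsilon=\tau^{2\theta}$ with $\tau\in[\tau_n,C\tau_n]$. For $\theta=0$ this value is $1$. By the proof of Theorem 3.4, the corresponding candidate has the required expected risk.

The rest is the usual hold-out argument under a margin condition [3, Section 8]. For any classifier $f$ and any $t\in(0,1]$, the assumptions give
$$
\mu(Q\cap\{f\ne f^*\})\le Ct+Ct^{-\theta}\mathcal E(f).
$$
Optimizing over $t$ bounds the left side by $C\mathcal E(f)^{1/(1+\theta)}$. This also bounds the variance of the difference between the losses of $f$ and $f^*$ on $Q$.

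Let $\hat{\mathcal E}(f)$ be the average of that difference over the validation sample. There are $O(\log n)$ candidates. By Bernstein's inequality and a union bound, with probability at least $1-1/n$ they all satisfy
$$
|\hat{\mathcal E}(f)-\mathcal E(f)|\le C\sqrt{\mathcal E(f)^{\frac1{1+\theta}}\frac{\log n}n}+C\frac{\log n}n\le\frac{\mathcal E(f)}2+C\Big(\frac{\log n}n\Big)^{\frac{1+\theta}{1+2\theta}},
$$
where the last step is Young's inequality. The excess risk of the selected candidate is therefore at most three times the smallest one, plus $C(\log n/n)^{(1+\theta)/(1+2\theta)}$. Since $d_\gamma>1$, this remainder and the exceptional probability $1/n$ are both within the bound of Theorem 3.4. ∎
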